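\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\EE}{\mathbb{E}_{\mathrm{E}}}
\newcommand{\EO}{\mathbb{E}_{\mathrm{O}}}
\newcommand{\PE}{P_{\mathrm{E}}}
\newcommand{\PO}{P_{\mathrm{O}}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Tracer Bridge: Long-Term Treatment Effects\\ with Direct Effects and Unobserved Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

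\begin{document}
\maketitle

\begin{abstract}
Surrogate methods combine an experiment that lacks the long-term outcome with an observational sample that lacks the treatment. They assume that the short-term outcomes carry the whole effect. We remove this exclusion restriction from the proximal surrogate model of Hung and Chen (2026). We require instead that one proxy is a \emph{tracer}: it responds to the treatment, has no effect of its own on the outcome, and is recorded in both samples with the same conditional law. The treatment must occur, unrecorded, in the observational sample. Given a complete baseline proxy and a new bridge function, total, direct and indirect effects are identified under unobserved confounding. The bias of our formula is the product of the direct effect and the tracer's failure to transport, so the formula is valid if either vanishes. Under outcome-bridge and regularity conditions, we give an observable necessary and sufficient condition for identifying each mean potential outcome, and its minimax risk, up to a constant, for a known design. A separation condition on the experiment alone recovers the joint law of the unrecorded treatment and all recorded variables, with no bridge function. A cross-fitted estimator is asymptotically normal under product-rate conditions.
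\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A training program is evaluated by an experiment that follows participants for two years, but the policy question concerns earnings after ten. Administrative records show earnings at both horizons and do not show who was trained. Surrogate methods link the two sources through the early earnings.

\paragraph{Challenges}
The link can fail in three ways. Unobserved traits may drive both treatment and the long-term outcome. They may drive both the short-term and the long-term outcome. Or the treatment may act on the long-term outcome directly, for example through skills that have not yet paid off. The third failure looks the hardest to repair, because no unit has both its treatment and its outcome on record.

\paragraph{Existing Approaches}
The surrogate index of \citet{athey2025} excludes all three failures. \citet{hung2026} handle the first two with a pair of proxies. They regard the direct effect as ``fundamentally unidentified'' and assume it away. \citet{liu2026} allow a direct effect, using an instrument and an additive outcome model. To identify it, they exclude unobserved confounders from the outcome equation and equate a conditional covariance across samples.

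\paragraph{Research Question}
Can all three failures be allowed at once, with an unrestricted outcome regression? If so, what must the two samples record?

\paragraph{Our Contributions}
The model of \citet{hung2026} already lets the treatment affect one proxy, $Z$. We use that response. Suppose that $Z$ is also recorded in the experiment, and that its law given the treatment, surrogates, covariates and confounder is the same in both samples. The experiment then shows which functions of $Z$ average to zero in one arm. Used as weights in the observational sample, these functions remove that arm without our knowing who belongs to it. This gives four results.

First, if the other proxy is complete, a \emph{tracer bridge} identifies total, direct and indirect effects. The same formula is valid when there is no direct effect and $Z$ does not transport (Theorem~\ref{thm:main}). Neither the extra measurement nor its transportability can simply be omitted (Proposition~\ref{prp:need}).

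Second, among models with bounded outcome bridges, we give an observable condition that is sufficient and, under a regularity condition, necessary for identifying a mean potential outcome (Theorem~\ref{thm:iff}). It holds when one binary variable that responds to the treatment is added to a suitable complete proxy. With a $k$-valued confounder and categorical surrogates and covariates, $2k$ levels of $Z$ are generically necessary and sufficient.

Third, with a complete baseline proxy, a separation condition on the experimental law identifies the joint law of the unrecorded treatment and everything recorded. This needs no bridge function and no restriction on the dimension of the confounder (Theorem~\ref{thm:recover}).

Fourth, we give root-$N$ inference under product-rate conditions (Theorem~\ref{thm:normal}). For a known design and bounded outcome bridges, we find the order of the minimax risk. Without further smoothness restrictions, it is root-$N$ exactly when a tracer bridge exists (Theorem~\ref{thm:minimax}).

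\paragraph{Related Literature}
First, this paper concerns surrogacy \citep{prentice1989} and the surrogate paradox \citep{chen2007}. \citet{ghassami2022} and \citet{imbens2025} allow both direct effects and confounding, but record the treatment in the sample that contains the outcome. \citet{bibaut2023} use proxies for effects that bypass the surrogates, and learn from past experiments that record treatment and outcome together.

Second, it concerns mismeasured treatments. Without an unobserved confounder, our experiment would be a validation sample, and the correction would be classical \citep{chen2005,kuroki2014}. \citet{mahajan2006}, \citet{hu2008} and \citet{zhou2024} replace validation data by a second measurement of the treatment. In our setting the measurement error depends on an unobserved variable, which also confounds the outcome and may be distributed differently in the two samples. Error rates estimated in the experiment therefore cannot be applied directly.

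Finally, we use the bridge functions of proximal inference \citep{miao2018,cui2024}, which \citet{dukes2023} apply to mediation with a recorded treatment. Assumption~\ref{asn:latent} follows the latent-bridge approach of \citet{kallus2021}. Our risk bounds use the modulus argument of \citet{donoho1994} and parallel the range condition of \citet{severini2012}.

\paragraph{Organization of the Paper}
Section~\ref{sec:setup} sets up the model, and Section~\ref{sec:limits} shows why more data are needed. Section~\ref{sec:id} treats identification and Section~\ref{sec:est} inference. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{app:proofs}.

\section{Setup and Notation}\label{sec:setup}

The indicator $G\in\{\rE,\rO\}$ denotes the experimental or the observational sample. We write $\PE,\PO$ for the two laws and $\EE,\EO$ for the expectations. Table~\ref{tab:vars} lists the variables. The treatment is binary, the outcome is real, and the other variables take values in standard Borel spaces. Put
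\[
C=(S,X),\qquad L=(A,U,C).
\]

\begin{table}[htbp]
\centering\footnotesize
\caption{What each sample records. The starred entry is the only addition to \citet{hung2026}.}
\label{tab:vars}
\begin{tabular}{llcc}
\toprule
Variable & Role & Experiment & Observational sample\\
\midrule
$A$ & Treatment & yes & no\\
$Y$ & Long-term outcome & no & yes\\
$S$, $X$ & Surrogates, covariates & yes & yes\\
$W$ & Baseline proxy & yes & yes\\
$Z$ & Tracer & yes$^*$ & yes\\
$U$ & Confounder & no & no\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Sampling and Randomization]\label{asn:sample}
The samples are independent and IID, with sizes $N_\rE,N_\rO$ and $N=N_\rE+N_\rO$. We have $Y=Y(A)$. In the experiment, $A\ind(U,Y(0),Y(1))\mid X$, and $\PE(A=1\mid X)$ is known and bounded away from $0$ and $1$.
\end{assumption}

\begin{assumption}[Proxies and Outcome Transportability]\label{asn:proxy}
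\[
W\ind(A,S,G)\mid U,X,\qquad Z\ind(W,Y)\mid L,G,\qquad Y\ind G\mid L,W.
\]
\end{assumption}

These independences hold in the diagram of \citet{hung2026} after an arrow $A\to Y$ is added. They allow $W$ to affect $Y$ and $Z$ to affect $S$. Treatment in the observational sample may depend on $U$, and so may sample membership.

\begin{assumption}[Overlap]\label{asn:overlap}
Both treatment values occur in both samples, and the four laws of $(U,C)$ given $(A,G)$ are mutually absolutely continuous.
\end{assumption}

For a function $h(W,C)$, write $\bar h(U,C)=\E[h(W,C)\mid U,C]$. By Assumption~\ref{asn:proxy}, this is the same in both samples and both arms.

\begin{assumption}[Completeness of the Baseline Proxy]\label{asn:complete}
If a finite signed measure $\sigma$ is absolutely continuous with respect to the law of $(U,C)$ and $\int\bar h\,d\sigma=0$ for every bounded $h$, then $\sigma=0$.
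\end{assumption}

Equivalently, an integrable function of $(U,C)$ with zero mean given $(W,C)$ vanishes.

Let $\mu_a(U,C)=\E[Y\mid A=a,U,C]$, which is common to the samples, and let $\delta=\mu_1-\mu_0$. The function $\delta$ is the direct effect, and we do not restrict it. We take $Y$, $\mu_0$ and $\mu_1$ to be square-integrable in both samples. With $\alpha_b=\one{A=b}/\PE(A=b\mid X)$, our targets are
\[
\psi_{ab}=\EE[\alpha_b\,\mu_a(U,C)],\qquad a,b\in\{0,1\}.
\]
Randomization gives $\psi_{aa}=\EE[Y(a)]$, so the average treatment effect is $\tau=\psi_{11}-\psi_{00}$. For $a\ne b$, $\psi_{ab}$ is the mediation formula adjusted for $(U,X)$. It equals $\EE[Y(a,S(b))]$ under sequential ignorability given $(U,X)$ \citep{pearl2001,imai2010}. We call $\psi_{10}-\psi_{00}$ the direct effect and $\psi_{11}-\psi_{10}$ the indirect effect.

A quantity is \emph{identified} if it takes the same value in all models that satisfy the stated assumptions and give the same law to the recorded data.

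\section{The Proximal Surrogate Index and Its Limitations}\label{sec:limits}

\subsection{Identification without a Direct Effect}

\citet{hung2026} reweight the observational sample by a function $q(Z,C)$ that reproduces the law of $(W,C)$ in arm $b$ of the experiment:
\begin{equation}\label{eq:balance}
\EO[q\,h]=\EE[\alpha_b\,h]\qquad\text{for all bounded }h(W,C).
\end{equation}
Completeness implies that $q$ balances $(U,C)$ too. If $\delta=0$, it follows that $\EO[qY]=\EE[Y(b)]$.

\subsection{Limitations and Motivation}

If $\delta\ne0$, the reweighted sample still mixes treated and untreated units, in proportions that \eqref{eq:balance} does not control. We will control them with the following condition.

\begin{assumption}[Tracer Transportability]\label{asn:tracer}
$Z\ind G\mid L$.
\end{assumption}

Assumption~\ref{asn:tracer} holds if the joint mechanism of $(Z,S)$ is the same in both samples. If $Z$ does not affect $S$, only the mechanism of $Z$ has to be the same. It holds by construction when the two samples are files drawn from one population.

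A tracer can include an error-prone report of participation, whose error rates depend on $U$. It can also be an early wave of short-term outcomes whose influence on $Y$ passes through a later wave $S$. The exclusion restriction asks that the measured variables carry \emph{all} of the effect. We ask that one of them responds to the treatment and has no effect of its own on $Y$.

Both the extra measurement and Assumption~\ref{asn:tracer} are needed.

\begin{proposition}[The Original Data Do Not Suffice]\label{prp:need}
Let Assumptions~\ref{asn:sample}--\ref{asn:tracer} hold. Suppose that the laws of $Z$ given $(A=0,U,C)$ and $(A=1,U,C)$ have a density ratio bounded away from zero and infinity, uniformly in $(U,C)$. Put $\pi=\PO(A=1\mid U,C)$ and
\[
D=\EE\bigl[\{\alpha_1(1-\pi)+\alpha_0\pi\}\,\delta\bigr].
\]
If $Z$ is not recorded in the experiment, then $\tau-(1-t)D$ is compatible with the data and the assumptions for every $t<1$ close to $1$. The same is true if $Z$ is recorded but Assumption~\ref{asn:tracer} is not imposed.
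\end{proposition}

\begin{proof}
See Appendix~\ref{app:need}.
\end{proof}

For example, $D\neq0$ whenever the direct effect has one sign and is not identically zero.

\section{Restoring Identification via Tracers}\label{sec:id}

We fix $(a,b)$ throughout.

\subsection{Identification via the Tracer Bridge}

\begin{definition}[Tracer Bridge]
A function $q(Z,C)$, square-integrable in both samples, is a \emph{tracer bridge} for $(a,b)$ if it satisfies \eqref{eq:balance} and
\begin{equation}\label{eq:vanish}
\EE[q(Z,C)\mid W,C,A=1-a]=0.
\end{equation}
\end{definition}

Both equations involve only recorded variables, and neither involves $Y$. When $Z$ carries information about $A$ as well as $U$, equation \eqref{eq:balance} can have many solutions. Equation \eqref{eq:vanish} selects those that cancel the unwanted arm.

\begin{theorem}[Identification via the Tracer Bridge]\label{thm:main}
Let Assumptions~\ref{asn:sample}--\ref{asn:complete} hold, and let $q$ be a tracer bridge for $(a,b)$. Put $q^\rO=\EO[q\mid L]$ and $q^\rE=\EE[q\mid L]$. Then
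\begin{equation}\label{eq:product}
\EO[qY]-\psi_{ab}=\EO\bigl[\one{A\ne a}\,(q^\rO-q^\rE)\,(\mu_{1-a}-\mu_a)\bigr].
\end{equation}
In particular, $\psi_{ab}=\EO[qY]$ under either of the following conditions:
\begin{enumerate}
\item Assumption~\ref{asn:tracer} holds, and the direct effect is arbitrary;
\item there is no direct effect, and the law of $Z$ may differ across samples.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

If tracer bridges $q_{ab}$ exist for the relevant pairs, then $\tau=\EO[(q_{11}-q_{00})Y]$, and the direct effect is $\EO[(q_{10}-q_{00})Y]$. The analyst need not know which of the two conditions holds. If both fail slightly, \eqref{eq:product} shows that the bias is of second order.

\subsection{An Exact Criterion via Outcome Bridges}

We next work from the outcome side. Let $\lambda(L)=d\PE/d\PO$ be the density ratio of $L$. For a pair $f=(h,g)$ of functions of $(W,C)$ and a function $\chi(Z,C)$, define
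\[
\ell(f)=\EE[\alpha_b\,h],\qquad B(\chi,f)=\EO[\chi\,h]+\EE[\one{A\ne a}\,\chi\,g].
\]
Both are determined by the recorded data. A square-integrable $q$ is a tracer bridge exactly when $B(q,f)=\ell(f)$ for every bounded $f$.

\begin{assumption}[Latent Outcome Bridges]\label{asn:latent}
There is a bounded pair $f=(h,g)$ such that
\[
\bar h(U,C)=\mu_a(U,C),\qquad \lambda(1-a,U,C)\,\bar g(U,C)=\mu_{1-a}(U,C)-\mu_a(U,C).
\]
\end{assumption}

Here $h$ is an ordinary outcome bridge, and $g$ carries the direct effect. If $\delta=0$, we can take $g=0$. The observable counterpart of Assumption~\ref{asn:latent} is
\begin{equation}\label{eq:outcome}
\EO[\chi\,Y]=B(\chi,f)\qquad\text{for all bounded }\chi(Z,C).
\end{equation}
Our converse results need the true model to be away from the boundary.

\begin{assumption}[Regularity]\label{asn:regular}
We have $\lambda\le\Lambda<\infty$. There are $\gamma>0$, a law $\nu$ for $W$, and laws $\eta_0,\eta_1$ for $Y$ with bounded support and different means, such that almost surely
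\[
P\{(W,Y)\in\cdot\mid L\}\ \ge\ \gamma\;\nu\otimes(\eta_0+\eta_1).
\]
\end{assumption}

The second part holds, for example, if $(W,Y)$ has a conditional density bounded below on some fixed rectangle.

\begin{theorem}[Exact Criterion]\label{thm:iff}
Consider the models that satisfy Assumptions~\ref{asn:sample}--\ref{asn:overlap}, \ref{asn:tracer} and \ref{asn:latent}.
\begin{enumerate}
\item Equation \eqref{eq:outcome} has a bounded solution $f$ with $\psi_{ab}=\ell(f)$. If all bounded solutions have the same value of $\ell$, then $\psi_{ab}$ is identified.
\item Suppose that the true model also satisfies Assumption~\ref{asn:regular}. If two bounded solutions have different values of $\ell$, then the identified set of $\psi_{ab}$ contains an open interval. This remains true if the whole joint law of $(L,W,Z)$ is known in both samples.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:iff}.
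\end{proof}

The criterion needs neither completeness nor a tracer bridge. By Part 2, when it fails, no other use of the data can identify $\psi_{ab}$ in this model. The next two results show how little must be added to an ordinary proxy.

\begin{corollary}[One Extra Bit]\label{cor:bit}
Let Assumptions~\ref{asn:sample}--\ref{asn:overlap}, \ref{asn:tracer} and \ref{asn:latent} hold with $Z=(Z^\circ,R)$ and $R$ binary. In the observational sample, suppose that $Z^\circ\ind(A,R)\mid U,C$, and that an integrable function of $(U,C)$ with zero mean given $(Z^\circ,C)$ vanishes. If
\[
P(R=1\mid A=1,U,C)\ne P(R=1\mid A=0,U,C)\quad\text{almost surely},
\]
then $\psi_{ab}$ is identified.
\end{corollary}

The error rates of $R$ are unknown and may depend on $U$. Even the sign of its response to the treatment may depend on $U$.

\begin{corollary}[Number of Levels]\label{cor:levels}
Let Assumptions~\ref{asn:sample}--\ref{asn:tracer} and \ref{asn:regular} hold. Suppose that $U$ has $k$ values, that $C$ and $Z$ have finitely many, and that every value of $L$ has positive probability. Fix the other parts of the model. For Lebesgue-almost every conditional law of $Z$ given $L$, the effect $\tau$ is identified under Assumptions~\ref{asn:sample}--\ref{asn:tracer} if and only if $Z$ has at least $2k$ values.
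\end{corollary}

\begin{proof}
See Appendix~\ref{app:cor} for both corollaries.
\end{proof}

\subsection{Recovering the Unrecorded Treatment}

Existence of a bridge is a real restriction when $U$ is continuous. The following result avoids it. For $j\in\{0,1\}$, let $V_j$ be the closure in total variation of the signed measures
\[
H\mapsto\EE\bigl[\one{A=j}\,h(W,C)\,\one{(Z,C)\in H}\bigr],\qquad h\text{ bounded}.
\]
These two linear spaces depend only on the law of the experimental data. We say that the arms are \emph{separated} if $V_0\cap V_1=\{0\}$.

\begin{theorem}[Recovery of the Treatment]\label{thm:recover}
Let Assumptions~\ref{asn:sample}--\ref{asn:tracer} hold.
\begin{enumerate}
\item If the arms are separated, the joint law of $(A,Y,W,Z,S,X)$ in the observational sample is identified.
\item If $U$ is finite and Assumption~\ref{asn:regular} holds, separation is also necessary for this conclusion.
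\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:recover}.
\end{proof}

Separation does not require that any unit can be classified correctly. The laws of $Z$ in the two arms may have the same support, as in Section~\ref{sec:example}.

\begin{remark}
Under separation, any identification result for a recorded treatment becomes available, subject to its own assumptions. For example, if $Z$ is complete for $U$ within arm $a$, any bounded $h$ with $\EO[Y-h\mid Z,C,A=a]=0$ has $\bar h=\mu_a$. Then $\psi_{ab}=\EE[\alpha_b h]$, and neither $q$ nor $g$ has to exist. If the observational sample is a randomized study of the same population whose assignments were lost, then $\tau=\EO[(\alpha_1-\alpha_0)Y]$, and no bridge is needed at all.
\end{remark}

\section{Estimation and Inference}\label{sec:est}

\subsection{Cross-Fitted Estimator}

For $\zeta=(q,h,g)$, define the scores
\[
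s_\rE(\zeta)=\alpha_b\,h-\one{A\ne a}\,q\,g,\qquad s_\rO(\zeta)=q\,(Y-h).
\]
As in \citet{chernozhukov2018}, split each sample at random into a fixed number of folds, whose sizes differ by at most one. For each fold, estimate $\hat\zeta=(\hat q,\hat f)$ from the other folds. Add the fold mean of $s_\rE(\hat\zeta)$ in the experiment to the fold mean of $s_\rO(\hat\zeta)$ in the observational sample. Let $\hat\psi_{ab}$ be the average of these sums over folds.

\subsection{Asymptotic Normality}

\begin{assumption}[Nuisance Estimation]\label{asn:rates}
There are a bounded tracer bridge $q_*$ and a bounded solution $f_*$ of \eqref{eq:outcome}. In each fold, $\hat\zeta$ is uniformly bounded, converges in probability to $\zeta_*=(q_*,f_*)$ in $L_2(\PE+\PO)$, and satisfies
\[
B(\hat q-q_*,\hat f-f_*)=o_P(N^{-1/2}).
\]
Moreover, $N_\rE/N\to p\in(0,1)$.
\end{assumption}

By Cauchy--Schwarz, it is enough that the product of the two $L_2$ errors is $o_P(N^{-1/2})$. The error of $\hat q$ in this product can be replaced by the smaller errors of its conditional means given $(W,C)$, in the observational sample and in arm $1-a$ of the experiment.

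\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Let Assumptions~\ref{asn:sample}--\ref{asn:complete} and \ref{asn:rates} hold. Suppose that Assumption~\ref{asn:tracer} holds or that $\delta=0$. Then
\[
\sqrt N(\hat\psi_{ab}-\psi_{ab})\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad
\sigma^2=\frac{\Var_\rE s_\rE(\zeta_*)}{p}+\frac{\Var_\rO s_\rO(\zeta_*)}{1-p}.
\]
The sample variances of the cross-fitted scores give a consistent estimator of $\sigma^2$. The same conclusions hold for linear combinations over the pairs $(a,b)$ that satisfy Assumption~\ref{asn:rates}, with the scores combined in the same way.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:normal}.
\end{proof}

This gives Wald intervals for the total and indirect effects. It also gives a test that the average direct effect is zero, although the experiment contains no long-term outcome.

\subsection{Minimax Risk}

Let $Tf$ be the function of $(Z,C)$ defined by $B(\chi,f)=\EO[\chi\,Tf]$, and let $\|\cdot\|$ be the norm of $L_2(\PO)$. Let $\mathcal F$ be a symmetric convex set of pairs $(h,g)$, each bounded by $M$. For instance, $\mathcal F$ can express smoothness. Define the observable modulus
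\[
\rho(\varepsilon)=\sup\{\ell(f):f\in\mathcal F,\ \|Tf\|\le\varepsilon\}.
\]

\begin{theorem}[Minimax Risk for a Known Design]\label{thm:minimax}
Fix a model with $|Y|\le1$ that satisfies Assumptions~\ref{asn:sample}--\ref{asn:overlap} and \ref{asn:tracer}--\ref{asn:regular}, with a latent pair in $\frac12\mathcal F$. Let $\mathcal P$ contain the models that differ from it only in the law of $Y$ given $(L,W)$, have $|Y|\le1$, and have a latent pair in $\mathcal F$. Then, for all sample sizes,
\[
c_0\,\rho(N_\rO^{-1/2})\ \le\ \inf_{\tilde\psi}\sup_{\mathcal P}\E|\tilde\psi-\psi_{ab}|\ \le\ \rho(N_\rO^{-1/2}),
\]
where $c_0>0$ depends only on $M$ and the quantities in Assumption~\ref{asn:regular}. If $\mathcal F$ contains all pairs bounded by $M$, the risk is $O(N_\rO^{-1/2})$ if and only if a tracer bridge exists.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

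One formula thus covers root-$N$ estimation, slower rates, and failure of identification. The lower bound applies also when the design is unknown. The upper bound uses the laws of the recorded variables other than $Y$, which are fixed in $\mathcal P$.

\section{A Worked Example}\label{sec:example}

\paragraph{Design}
In both samples, $A$ is a fair coin, and $U,e_1,\dots,e_5$ are standard normal, all independent. There are no covariates. Let
\begin{gather*}
W=U+e_1,\qquad Z_1=U+e_2,\qquad Z_2=A+U+e_3,\\
S=A+U+e_4,\qquad Y=S-2A+U+e_5.
\end{gather*}
Assumptions~\ref{asn:sample}--\ref{asn:tracer} hold with $Z=(Z_1,Z_2)$. The indirect effect is $1$, the direct effect is $-2$, and $\tau=-1$.

\paragraph{Results}
We have $\Var S=9/4$, $\Cov(S,Z_2)=5/4$ and $\Cov(A,S)=\Cov(A,Z_2)=1/4$. The covariances of $Y$ with $S$, $Z_1$ and $Z_2$ are $11/4$, $2$ and $7/4$. The covariances of $W$ with these three variables all equal $1$, as does $\Cov(S,Z_1)$. These moments give the population values in Table~\ref{tab:example}.

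\begin{table}[htbp]
\centering\footnotesize
\caption{Population values of five estimators when $\tau=-1$.}
\label{tab:example}
\begin{tabular}{lllr}
\toprule
Method & Regressors for $Y$ & Instruments & Value\\
\midrule
Linear surrogate index & $S$ & $S$ & $11/9$\\
Linear proximal index, using $Z_1$ & $S,W$ & $S,Z_1$ & $3/5$\\
Linear proximal index, using $Z_2$ & $S,W$ & $S,Z_2$ & $1$\\
Two-sample correction for $A$, ignoring $U$ & $S,A$ & $S,Z_2$ & $3$\\
Tracer bridge & & & $-1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Discussion}
The first four methods get the sign wrong. For the last, put $Q=Z_2-Z_1$, so that $\E[Q\mid L]=A$. Then $q_{11}=2Q$ and $q_{00}=2(1-Q)$ are tracer bridges, and $\EO[(4Q-2)Y]=-1$.

The arms are also separated. Given $L$, the variable $Q$ is $\mathcal N(A,2)$ and independent of $Z_1+Z_2$. Every element of $V_j$ is therefore the product of $\mathcal N(j,2)$ and a signed measure for $(Z_1+Z_2,S)$. Such products with $j=0$ and $j=1$ agree only if both vanish. This argument works for any law of $U$ and any confounded treatment assignment that satisfy overlap.

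\section{Conclusion}\label{sec:conclusion}

Surrogates need not carry the whole treatment effect. Under the proxy, overlap and bridge conditions above, a transportable tracer identifies the long-term effect with confounding and a direct effect both present. For study design, this suggests recording in the experiment the treatment-responsive variables that the long-term data also contain, even those that have no effect on the outcome.

The results have limits. They do not cover a new treatment that is absent from the observational sample. The exact criterion concerns each mean $\psi_{ab}$, and in special cases a contrast may be identified when its terms are not. We do not claim that the cross-fitted estimator is semiparametrically efficient, and the minimax upper bound takes the design as known.

\clearpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

By Assumption~\ref{asn:proxy}, the law of $(W,Y)$ given $L$ is common to the samples. Call it $p(\cdot\mid L)$. Its $W$-marginal depends only on $(U,X)$. For $\chi(Z,C)$ and $F(W,Y,C)$ in $L_2$, in either sample $G$,
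\begin{equation}\label{eq:factor}
\E_G[\chi F\mid L]=\chi^G(L)\,\E[F\mid L],\qquad \chi^G=\E_G[\chi\mid L].
\end{equation}
Under Assumption~\ref{asn:tracer}, $\chi^\rE=\chi^\rO$.

We construct alternative models by changing conditional laws while keeping the law of $(L,W)$ in each sample. Each such model is generated by structural equations with independent errors, in the order $(X,U),A,S,Z,W,Y$. It therefore has potential outcomes that satisfy Assumption~\ref{asn:sample}.

\begin{lemma}\label{lem:latent}
Let Assumptions~\ref{asn:proxy}, \ref{asn:overlap} and \ref{asn:tracer} hold. For a bounded pair $f=(h,g)$, put
\[
\phi_f(L)=\bar h(U,C)+\one{A\ne a}\,\lambda(L)\,\bar g(U,C).
\]
Then $\phi_f$ is $\PO$-integrable, and $Tf=\EO[\phi_f\mid Z,C]$. The pair $f$ satisfies Assumption~\ref{asn:latent} exactly when $\phi_f=\mu_A$.
\end{lemma}

\begin{proof}
Integrability follows from $\EO\lambda=1$. For bounded $\chi$, \eqref{eq:factor} gives $\EO[\chi h]=\EO[\chi\bar h]$ and
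\[
\EE[\one{A\ne a}\chi g]=\EE[\one{A\ne a}\chi^\rE\bar g]=\EO[\one{A\ne a}\lambda\chi^\rO\bar g]=\EO[\chi\one{A\ne a}\lambda\bar g].
\]
Adding gives $B(\chi,f)=\EO[\chi\phi_f]$. The last claim follows by setting $A=a$ and $A=1-a$, and using overlap.
\end{proof}

Under Assumption~\ref{asn:regular}, put $\xi=\nu\otimes(\eta_1-\eta_0)$. Let $d$ be the mean of $\eta_1$ minus that of $\eta_0$. We may assume $d>0$.

\begin{lemma}\label{lem:perturb}
Let Assumptions~\ref{asn:sample}--\ref{asn:overlap} and \ref{asn:regular} hold, and let $|\phi(L)|\le\gamma$. Replace $p(\cdot\mid L)$ by $p(\cdot\mid L)+\phi(L)\xi$, and keep the law of $(L,Z)$ and the independence of $Z$ and $(W,Y)$ given $L$.
\begin{enumerate}
\item The result is a model with the same law of $(L,W,Z)$ in each sample. It satisfies Assumptions~\ref{asn:sample}--\ref{asn:overlap}, and inherits Assumptions~\ref{asn:complete} and \ref{asn:tracer}. Its outcome regression is $\mu_A+d\phi$.
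\item The chi-square divergence of the new law of one recorded observational unit from the old law is at most $(2/\gamma)\,\|\EO[\phi\mid Z,C]\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The new kernel is nonnegative because $|\xi|\le\nu\otimes(\eta_0+\eta_1)$. The measure $\xi$ has zero $W$-marginal, and $\int y\,d\xi=d$. This proves Part 1.

The observational law of $(W,Y)$ given $(Z,C)$ is a mixture of the laws $p(\cdot\mid L)$. Call it $K$. It satisfies $K\ge\gamma\,\nu\otimes(\eta_0+\eta_1)$, and it changes by $\EO[\phi\mid Z,C]\,\xi$. Since $|d\xi/dK|\le1/\gamma$ and $|\xi|$ has mass at most $2$, we have $\int(d\xi/dK)^2\,dK\le2/\gamma$. Averaging over $(Z,C)$ proves Part 2.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:need}}\label{app:need}

We use the scale ambiguity of a two-component mixture with two views \citep{hall2003}, within each value of $(U,C)$. Let $\kappa_j$ and $p_j$ be the laws of $Z$ and of $(W,Y)$ given $(A=j,U,C)$. Put $\pi_1=\pi$ and $\pi_0=1-\pi$. Let $\bar\kappa=\sum_j\pi_j\kappa_j$ and $\bar p=\sum_j\pi_jp_j$, and define
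\[
\kappa_j^t=\bar\kappa+t^{-1}(\kappa_j-\bar\kappa),\qquad p_j^t=\bar p+t\,(p_j-\bar p).
\]
For $0<t<1$, $p_j^t$ is a probability law with the same $W$-marginal as $p_j$. The density-ratio bound gives $\bar\kappa\le K_0\kappa_j$ for a constant $K_0$. Hence $\kappa_j^t$ is a probability law when $(t^{-1}-1)(K_0-1)\le1$.

The observational law of $(Z,W,Y)$ given $(U,C)$ is
\[
\sum_j\pi_j\,\kappa_j^t\otimes p_j^t=\bar\kappa\otimes\bar p+\sum_j\pi_j\,(\kappa_j-\bar\kappa)\otimes(p_j-\bar p),
\]
which does not depend on $t$. Use $\kappa^t$ and $p^t$ in both samples. Assumptions~\ref{asn:sample}--\ref{asn:tracer} still hold, and the experimental law of $(A,W,C)$ is unchanged. The new regressions are
\[
\mu_1^t=\mu_1-(1-t)(1-\pi)\delta,\qquad \mu_0^t=\mu_0+(1-t)\pi\delta.
\]
So the new effect is $\tau-(1-t)D$. If $Z$ is recorded in the experiment and Assumption~\ref{asn:tracer} is not imposed, use $\kappa$ in place of $\kappa^t$ in that sample. \qed

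\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define a finite signed measure on the values of $(U,C)$ by
\[
\sigma(H)=\EO[q^\rO\one{(U,C)\in H}]-\EE[\alpha_b\one{(U,C)\in H}].
\]
By \eqref{eq:factor} and \eqref{eq:balance}, $\int\bar h\,d\sigma=\EO[qh]-\EE[\alpha_bh]=0$ for every bounded $h$. Completeness gives $\sigma=0$. Therefore
\[
\EO[q^\rO\mu_a]=\EE[\alpha_b\mu_a]=\psi_{ab}.
\]

Apply the same argument to $\sigma'(H)=\EE[\one{A\ne a}q^\rE\one{(U,C)\in H}]$. By \eqref{eq:factor} and \eqref{eq:vanish}, $\int\bar h\,d\sigma'=0$ for every bounded $h$, so $\sigma'=0$. Hence $q^\rE=0$ on $\{A\ne a\}$, almost surely under $\PE$. By overlap, this also holds under $\PO$.

Finally, \eqref{eq:factor} gives
\[
\EO[qY]=\EO[q^\rO\mu_A]=\EO[q^\rO\mu_a]+\EO[\one{A\ne a}\,q^\rO(\mu_{1-a}-\mu_a)].
\]
The first term is $\psi_{ab}$, and in the second we may replace $q^\rO$ by $q^\rO-q^\rE$. This is \eqref{eq:product}. Its right side vanishes if $q^\rO=q^\rE$ or if $\delta=0$. \qed

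\subsection{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

\paragraph{Part 1}
Let $f_*$ be a latent pair of any model in the class. By \eqref{eq:factor} and Lemma~\ref{lem:latent},
\[
\EO[\chi Y]=\EO[\chi\mu_A]=B(\chi,f_*),\qquad \ell(f_*)=\EE[\alpha_b\bar h_*]=\psi_{ab}.
\]
So the value of $\psi_{ab}$ in every compatible model is $\ell$ of some bounded solution of \eqref{eq:outcome}. The equation and $\ell$ depend only on the law of the recorded data.

\paragraph{Part 2}
Let $f$ be the difference of the two solutions. Then $Tf=0$ and $\ell(f)\ne0$. The function $\phi_f$ is bounded because $\lambda\le\Lambda$. For small $|t|$, apply Lemma~\ref{lem:perturb} with $\phi=t\phi_f$. Since $\EO[\phi\mid Z,C]=t\,Tf=0$, the recorded data have the same law in both samples. So does $(L,W,Z)$. The new regression is $\phi_{f_*+dtf}$, so the new model satisfies Assumption~\ref{asn:latent}. Its target is $\psi_{ab}+dt\,\ell(f)$, which ranges over an open interval. \qed

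\subsection{Proofs of Corollaries~\ref{cor:bit} and \ref{cor:levels}}\label{app:cor}

\paragraph{Corollary~\ref{cor:bit}}
Let $f=(h,g)$ be the difference of two bounded solutions, and put $\phi=\phi_f$. Then $\EO[\phi\mid Z^\circ,R,C]=0$. Hence $\phi$ and $R\phi$ both have mean zero given $(Z^\circ,C)$. The independence and completeness assumed for $Z^\circ$ give
\[
\EO[\phi\mid U,C]=\EO[R\phi\mid U,C]=0.
\]
Write $\phi_j=\phi(j,U,C)$ and $r_j=P(R=1\mid A=j,U,C)$. These equations read
\[
\pi\phi_1+(1-\pi)\phi_0=0,\qquad \pi r_1\phi_1+(1-\pi)r_0\phi_0=0.
\]
We have $0<\pi<1$ by overlap, and $r_0\ne r_1$. So $\phi_0=\phi_1=0$. In particular $\bar h=\phi_a=0$, and $\ell(f)=0$. Theorem~\ref{thm:iff} applies. \qed

\paragraph{Corollary~\ref{cor:levels}}
Let $Z$ have $J$ values. For each value $c$ of $C$, let $K_c$ be the $2k\times J$ matrix of probabilities of $Z$ given $(A,U)$ and $C=c$.

If $J\ge2k$, almost every choice has all $K_c$ of rank $2k$. We can then choose $q$ with
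\[
\E[q\mid L]=\one{A=a}\,\frac{\EE[\alpha_a\one{U=u,\,C=c}]}{\PO(A=a,U=u,C=c)}\quad\text{on }\{U=u,\ C=c\}.
\]
By \eqref{eq:factor}, this is a tracer bridge for $(a,a)$. Being a tracer bridge is a property of the recorded data. Theorem~\ref{thm:main} therefore gives the same $\tau$ in every compatible model.

Let $J<2k$, and fix $c$. The function $r=\lambda(\alpha_1-\alpha_0)$ is positive when $A=1$ and negative when $A=0$. So its restriction to $C=c$ is linearly independent of the constant vector. The column space of $K_c$ is spanned by the constant vector and $J-1\le2k-2$ freely varying columns. For almost every $K_c$, it does not contain $r$.

Let $\phi$ be the residual of $r$ after projection on that space in $L_2(\PO(\cdot\mid C=c))$, and put $\phi=0$ when $C\ne c$. Then $\EO[\phi\mid Z,C]=0$ and $\EO[r\phi]>0$. Apply Lemma~\ref{lem:perturb} to $t\phi$ for small $t$. The law of the recorded data is unchanged, while $\tau$ changes by $dt\,\EE[(\alpha_1-\alpha_0)\phi]=dt\,\EO[r\phi]$. \qed

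\subsection{Proof of Theorem~\ref{thm:recover}}\label{app:recover}

By overlap and Assumption~\ref{asn:tracer}, all the measures below are absolutely continuous with respect to the observational law of $(Z,C)$. We identify them with their densities. Then $V_0$ and $V_1$ are closed subspaces of $L_1(\PO)$.

\paragraph{Part 1}
For bounded $F(W,Y)$, define
\[
\sigma_j^F(H)=\EO[\one{A=j}\,F\,\one{(Z,C)\in H}].
\]
We claim that $\sigma_j^F\in V_j$. Let $\chi(Z,C)$ be bounded and annihilate $V_j$. By \eqref{eq:factor},
\[
\EE[\one{A=j}\,\chi^\rE\,\bar h]=0\qquad\text{for all bounded }h.
\]
Completeness gives $\chi^\rE=0$ on $\{A=j\}$. By overlap and Assumption~\ref{asn:tracer}, $\chi^\rO=0$ there too. Using \eqref{eq:factor} again,
\[
\int\chi\,d\sigma_j^F=\EO\bigl[\one{A=j}\,\chi^\rO\,\E[F\mid L]\bigr]=0.
\]
The dual of $L_1$ is $L_\infty$, so the Hahn--Banach theorem proves the claim.

The sum $\sigma_0^F+\sigma_1^F$ and the spaces $V_0,V_1$ are determined by the recorded data. If $V_0\cap V_1=\{0\}$, the sum has only one decomposition into elements of these spaces. So each $\sigma_j^F$ is identified. As $F$ varies, these measures determine the law of $(A,W,Y,Z,C)$.

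\paragraph{Part 2}
Put $m_{ju}(z,c)=\PO(A=j,U=u\mid Z=z,C=c)$. Each generator of $V_j$ has density
\[
\sum_u\lambda(j,u,c)\,\bar h(u,c)\,m_{ju}(z,c).
\]
So for almost every $c$, its section lies in the span of the finitely many functions $m_{ju}(\cdot,c)$. This property passes to $L_1$ limits. Indeed, a subsequence converges in $L_1(\PO(dz\mid c))$ for almost every $c$, and finite-dimensional spaces are closed.

Let $v\ne0$ belong to $V_0\cap V_1$. Then
\[
v(z,c)=\sum_u\phi_j(u,c)\,m_{ju}(z,c),\qquad j=0,1.
\]
The coefficients can be chosen measurably, using the pseudoinverse of the Gram matrix of the bounded functions $m_{ju}(\cdot,c)$. Multiply $v$, $\phi_0$ and $\phi_1$ by the indicator of a set of $c$ on which the coefficients are bounded and $v$ is not almost everywhere zero.

Now $\phi(L)=(2A-1)\phi_A(U,C)$ is bounded, with
\[
\EO[\phi\mid Z,C]=v-v=0,\qquad \EO[\one{A=1}\phi\mid Z,C]=v\ne0.
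\]
Apply Lemma~\ref{lem:perturb} to $t\phi$ for small $t\neq0$. The law of the recorded data is unchanged. The law of $(Z,C,W,Y)$ on $\{A=1\}$ changes by the nonzero measure $t\,v\otimes\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:normal}}\label{app:normal}

For bounded $\zeta=(q,f)$, put
\[
\Psi(\zeta)=\EE s_\rE(\zeta)+\EO s_\rO(\zeta)=\ell(f)-B(q,f)+\EO[qY].
\]
The bridge equations give $\ell(f)=B(q_*,f)$ and $\EO[qY]=B(q,f_*)$. Theorem~\ref{thm:main} gives $\psi_{ab}=\EO[q_*Y]=B(q_*,f_*)$. By bilinearity,
\[
\Psi(\zeta)-\psi_{ab}=-B(q-q_*,\,f-f_*).
\]

Fix a fold and condition on the other folds. Each score at $\hat\zeta$ converges in $L_2$, in probability, to the score at $\zeta_*$. This follows from uniform boundedness and $L_2$ convergence. For the term $(\hat q-q_*)Y$, truncate $Y$ and use $\EO Y^2<\infty$.

By Chebyshev's inequality, the centered fold mean of each score difference is $o_P(N^{-1/2})$. The two conditional means add to $\Psi(\hat\zeta)-\psi_{ab}$, which is $o_P(N^{-1/2})$ by Assumption~\ref{asn:rates}. Averaging over folds gives
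\[
\hat\psi_{ab}=\frac1{N_\rE}\sum_{i\in\rE}s_{\rE,i}(\zeta_*)+\frac1{N_\rO}\sum_{i\in\rO}s_{\rO,i}(\zeta_*)+o_P(N^{-1/2}).
\]
The two averages are independent, and their expectations add to $\psi_{ab}$. The central limit theorem gives the result, also for linear combinations.

By the conditional Markov inequality, the empirical mean square of each score difference is $o_P(1)$. With the law of large numbers, this gives consistency of the sample variances. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Put $\varepsilon=N_\rO^{-1/2}$. The maps $T$ and $\ell$ and the law of the experimental data are the same throughout $\mathcal P$.

\paragraph{Lower bound}
Let $f_*\in\frac12\mathcal F$ be the latent pair of the fixed model. Take $f\in\mathcal F$ with $\|Tf\|\le\varepsilon$, and put
\[
t=\min\Bigl\{\frac{\gamma}{M(1+\Lambda)},\ \frac1{2d},\ \frac{\sqrt\gamma}2\Bigr\}.
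\]
Then $|t\phi_f|\le\gamma$, so Lemma~\ref{lem:perturb} applies to $t\phi_f$. The new model has latent pair $f_*+dtf\in\mathcal F$. It has $|Y|\le1$, because Assumption~\ref{asn:regular} forces $\eta_0$ and $\eta_1$ to be supported in $[-1,1]$. So it belongs to $\mathcal P$, and its target differs by $dt\,\ell(f)$.

The chi-square divergence for one observational unit is at most $2t^2\varepsilon^2/\gamma\le1/(2N_\rO)$. For the full data it is at most $e^{1/2}-1$. The total variation distance is therefore at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$. For any estimator, the sum of the two risks is at least the distance between the targets times one minus the total variation distance. The larger risk is thus at least $dt\,|\ell(f)|/4$. Taking the supremum over $f$ gives the bound with $c_0=dt/4$.

\paragraph{Upper bound}
On the square-integrable functions of $(Z,C)$, define
\[
\Phi(v)=\sup\{\ell(f):f\in\mathcal F,\ \|Tf-v\|\le\varepsilon\}.
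\]
This function is concave and at most $M$. It is nonnegative for $\|v\|\le\varepsilon$, since $0\in\mathcal F$. It is therefore continuous at $0$ and has a supergradient $q$ there:
\[
\Phi(v)\le\rho(\varepsilon)+\EO[qv]\qquad\text{for all }v.
\]
For $f\in\mathcal F$, take $v=Tf-\varepsilon q/\|q\|$, or $v=Tf$ if $q=0$. Then $\ell(f)\le\Phi(v)$. By symmetry of $\mathcal F$,
\[
|\ell(f)-\EO[q\,Tf]|+\varepsilon\|q\|\le\rho(\varepsilon).
\]
In a model with latent pair $f$, we have $\psi_{ab}=\ell(f)$ and $\EO[qY]=\EO[q\,Tf]$. The sample mean of $qY$ has standard deviation at most $\varepsilon\|q\|$. Its mean absolute error is therefore at most $\rho(\varepsilon)$.

\paragraph{The root-$N$ case}
If a tracer bridge $q$ exists, then $\ell(f)=\EO[q\,Tf]$, so $\rho(\varepsilon)\le\varepsilon\|q\|$.

Conversely, suppose that the risk is $O(N_\rO^{-1/2})$. The lower bound and monotonicity of $\rho$ give $\rho(\varepsilon)\le K_1\varepsilon$ for a constant $K_1$ and all small $\varepsilon$. Every bounded pair has a small multiple in $\mathcal F$. Hence $|\ell(f)|\le K_1\|Tf\|$ for every bounded $f$. The map $Tf\mapsto\ell(f)$ is thus a well-defined bounded linear functional. By the Riesz theorem, some $q\in L_2(\PO)$ satisfies $\ell(f)=\EO[q\,Tf]$ for all bounded $f$. Since $\lambda\le\Lambda$ and Assumption~\ref{asn:tracer} holds, $q\in L_2(\PE)$ as well. So $B(q,f)=\ell(f)$ for all bounded $f$, and $q$ is a tracer bridge. \qed

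\section{Connection to the Results of Hung and Chen}

With $g=0$, equation \eqref{eq:outcome} is the outcome bridge equation of \citet{hung2026}. With $a=b$, equation \eqref{eq:balance} is their surrogate bridge equation. Our scores then reduce to their multiply robust formula with a known propensity score and no covariate augmentation. The new elements are the restriction \eqref{eq:vanish} and its dual variable $g$.

Their own data can also reveal a direct effect. Suppose that an integrable function of $L$ with zero mean given $(Z,C)$ in the observational sample vanishes, as in Corollary~\ref{cor:bit}. If an integrable $h$ solves $\EO[Y-h\mid Z,C]=0$, then $\EO[\mu_A-\bar h\mid Z,C]=0$. Hence $\mu_0=\mu_1=\bar h$. For such a proxy, existence of their outcome bridge already implies that there is no direct effect. This uses neither Assumption~\ref{asn:tracer} nor a record of $Z$ in the experiment. Proposition~\ref{prp:need} and Theorem~\ref{thm:main} show what is needed to go from detecting the direct effect to measuring it.

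\end{document}
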